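\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\def\q{\mathbf{q}}
\def\dq{\dot{\mathbf{q}}}
\def\f{\mathbf{f}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\dz{\dot{\mathbf{z}}}
\def\bu{\mathbf{u}}
\def\bv{\mathbf{v}}
\def\F{\mathbf{F}}
\def\M{\mathbf{M}}
\def\bth{\boldsymbol{\theta}}
\def\dth{\dot{\boldsymbol{\theta}}}
\def\bphi{\boldsymbol{\phi}}
\def\bxi{\boldsymbol{\xi}}
\def\bzeta{\boldsymbol{\zeta}}
\def\calH{\mathcal{H}}
\def\calD{\mathcal{D}}
\def\pF{p_{\mathcal{F}}}
\def\rea{\mathbb{R}}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\begin{document}

\title{Finite-Time Teleoperation of Euler-Lagrange Systems with Bounded Time-Varying Delays via Energy-Shaping and Fading Friction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We design a continuous controller that synchronizes the two robots of a bilateral teleoperator exactly and in finite time, although the communication delays are unknown and time-varying. The robots are fully actuated Euler-Lagrange systems with the usual inertia and Coriolis bounds and with known gravity torques. If the exponent of the virtual springs is chosen in $(1/3,1)$, the delays need only be measurable and bounded. Exponents in $(0,1/3]$ are covered if the data arrive in order. The controller measures no velocities and respects any torque limits that exceed the gravity bounds. With one adaptive gain, it does not need to know the delay bound. When the human and the environment are passive, the position error and the velocities are bounded and static forces are reflected exactly. In free motion, from every initial condition, both robots stop at a common position in finite time. The design adds to the energy-shaping scheme a virtual anchor whose dry friction fades while it is at rest.
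\end{abstract}

\section{Introduction}

A bilateral teleoperator should behave like a mechanical link between an operator and a distant environment. Its two robots should agree in position when they are released, and a force applied to one of them should be felt at the other. Delays in the communication channel make this difficult, because a delayed link can generate energy.

Passivity-based designs deal with this energy by scattering \cite{Anderson1989} or by proportional-plus-damping (P+d) control \cite{Nuno2008,Nuno2009}. Velocity measurements can be avoided, even under time-varying delays, by interconnecting virtual controller coordinates \cite{Nuno2018}. The convergence obtained in these works is asymptotic. For a single robot, finite-time (FT) regulation by bounded output feedback is established in \cite{Cruz2017,Zamora2017}.

The closest work to ours is that of Torres, Aldana, Nu\~no and Cruz-Zavala \cite{Torres2026}. They give four continuous energy-shaping controllers for Euler-Lagrange (EL) teleoperators, the last of which is bounded and velocity-free. Their Propositions 1--4 state boundedness under passive interaction and global FT stability in free motion. All four assume that there is no delay, and the delayed case is left open. They also explain why an earlier homogeneity argument for a delayed P+d law, reference [25] in their paper, is not valid.

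Other FT designs allow delays but address different specifications. Terminal sliding-mode schemes such as \cite{Yang2014} feed back velocities. The recent adaptive scheme \cite{Akbari2026} handles uncertain dynamics, but it uses velocity and force signals, assumes bounded delay rates, and reaches only a residual set in finite time. The consensus conditions in \cite{Sharifi2021} do not concern force reflection and rest on a Razumikhin-type FT criterion; see \cite{Efimov2014} for the difficulties with such criteria. We know of no earlier controller that combines exact FT synchronization under delays with passivity and exact static force reflection. The last requirement matters, since two uncoupled robots regulated to the same fixed point also synchronize in finite time.

In this paper we solve the delayed problem, directly in the bounded output-feedback setting. The robot model is that of \cite{Torres2026}, with exact gravity cancellation. The contributions are the following.
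\begin{enumerate}
\item A continuous, bounded and velocity-free controller for which both conclusions of \cite{Torres2026} hold under unknown, bounded, measurable delays. Spring exponents $p\in(1/3,1)$ need no further condition on the delays. All $p\in(0,1)$ are allowed if the data arrive in order, which includes the undelayed case.
\item A proof that the delayed closed loop is passive and reflects static forces exactly. This and the previous item hold either with one large enough constant gain, or with an adaptive gain and no knowledge of the delay bound.
\item An ultimate position error of order $\bar f^{1/p}$ under arbitrary forces of small enough size $\bar f$, on any given bounded set of initial data.
\item A proof that the two state-feedback controllers of \cite{Torres2026}, and all memoryless position-exchange laws with the same static properties, lose FT convergence for every positive constant round-trip delay.
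\end{enumerate}

The idea is to attach both robots to a virtual \emph{anchor} with dry friction. While the anchor sticks, nothing circulates around the delayed loop, and each robot settles on it in finite time. A constant friction level would hide small forces from the operator. We therefore let the level be a small power of a fading record of the anchor's own motion. This friction vanishes at equilibrium, and yet it exceeds every force that a small free transient can produce.

Several ingredients are borrowed. The homogeneous springs and dampers are those of \cite{Torres2026}. The exchange of virtual positions follows \cite{Nuno2018}, and spring coupling to a virtual object is standard in haptics \cite{Colgate1995}. Finite-time stopping by constant dry friction, without delays, is studied in \cite{Adly2006,Adly2026}. The monotone gain adaptation is the classical one of \cite{Ilchmann1993}. What we add is the fading friction law and the analysis showing that it opens the delayed loop in finite time.

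Section II fixes the notation. Section III presents the model, the obstruction for memoryless laws, and the controller. Section IV proves the main result, Proposition~\ref{prop:main}. Section V collects remarks and limitations, and Section VI concludes.

\section{Preliminaries}

The Euclidean norm is $\|\cdot\|$. The index $i\in\{l,r\}$ refers to the local or the remote site, $j$ to the opposite site, and $k\in\{1,\dots,n\}$ to a joint. We write $\lceil x\rfloor^p:=|x|^p\,{\rm sign}(x)$ and apply this map to vectors entry by entry. As in \cite{Torres2026}, choose weights $2r_2>r_1>r_2>0$ for positions and velocities, and put
\begin{equation}\label{eq:exp}
p:=\frac{2r_2-r_1}{r_1},\qquad a:=\frac{r_2}{r_1}=\frac{1+p}{2},\qquad \pF:=\frac pa,\qquad b:=1+\pF .
\end{equation}
Then $p,a,\pF\in(0,1)$ and $b\in(1,2)$. In particular, $\sum_k|x_k|^b\ge\|\x\|^b$.

For $\delta\in(0,\infty]$, let $\bphi_\delta:\rea^n\to\rea^n$ have the entries $\min\{|x_k|,\delta\}^p\,{\rm sign}(x_k)$. Let $S_\delta$ be its potential, so that $\nabla S_\delta=\bphi_\delta$ and $S_\delta(\mathbf 0)=0$.

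\textit{Property (\textbf{P1}):} For all $\x,\y\in\rea^n$, all $k$ and all $\varrho>0$,
\begin{gather}
\|\bphi_\delta(\x)-\bphi_\delta(\y)\|\le 2\sqrt n\,\min\{\|\x-\y\|,\delta\}^p,\label{eq:holder}\\
(1+p)S_\delta(\x)\ge |x_k|\min\{|x_k|,\delta\}^p,\label{eq:coercive}\\
\bphi_\delta(\varrho\x)=\varrho^p\bphi_{\delta/\varrho}(\x),\qquad S_\delta(\varrho\x)=\varrho^{1+p}S_{\delta/\varrho}(\x).\label{eq:scale}
\end{gather}
If $\delta<\infty$, then $S_\delta$ is Lipschitz with constant $\sqrt n\,\delta^p$. \hfill$\triangleleft$

These facts follow entry by entry from the definitions and from $|\lceil x\rfloor^p-\lceil y\rfloor^p|\le2|x-y|^p$. The controller uses one finite value of $\delta$, which we omit from the notation.

\subsection{Finite-Time Stability of Systems with Delays}

The closed loop below is a retarded differential equation whose right-hand side is measurable in time and continuous in the state history. It has local Carath\'eodory solutions for continuous initial histories \cite[Sec.~2.6]{Hale1993}. We do not assume uniqueness, and our statements hold for every solution. Relations that involve derivatives are meant almost everywhere, and histories carry the supremum norm.

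\textit{Definition 1:} Such a system is globally finite-time stable (FTS) with respect to an output if two conditions hold. First, each of its equilibria is Lyapunov stable. Second, for each bounded set of initial data there is $t_s<\infty$ such that the output vanishes on $[t_s,\infty)$ along all solutions that start in this set. \hfill$\triangleleft$

\section{System Dynamics and Controller Design}

The robots obey
\begin{equation}\label{eq:robot}
\M_i(\q_i)\ddot\q_i+\mathbf C_i(\q_i,\dq_i)\dq_i+\nabla\mathcal U_i(\q_i)=\boldsymbol\tau_i+\f_i,\qquad \q_i\in\rea^n .
\end{equation}
The inertia matrix $\M_i$ and the potential energy $\mathcal U_i$ are continuously differentiable, and $\mathbf C_i$ is the Coriolis matrix. The control torque is $\boldsymbol\tau_i$. The external force $\f_i$ is unknown, measurable and locally bounded. We keep the hypotheses of \cite{Torres2026}.

\textit{Assumption (\textbf{A1}):} The human and the environment are passive: there are constants $\kappa_i$ with $\int_0^t\dq_i^\top\f_i\,ds\le\kappa_i$ for all $t\ge0$. \hfill$\triangleleft$

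\textit{Assumption (\textbf{A2}):} There are $m_1,m_2>0$ with $m_1\mathbf I_n\le\M_i(\q_i)\le m_2\mathbf I_n$ for all $\q_i$. \hfill$\triangleleft$

\textit{Property (\textbf{P2}):} The matrix $\dot\M_i-2\mathbf C_i$ is skew-symmetric, and $\|\mathbf C_i(\q_i,\dq_i)\dq_i\|\le L_c\|\dq_i\|^2$ for a constant $L_c$. \hfill$\triangleleft$

\textit{Assumption (\textbf{A3}):} The gravity torques satisfy $|\partial\mathcal U_i/\partial q_{ik}|\le g_{ik}<\bar\tau_{ik}$, where $\bar\tau_{ik}$ is the limit of the corresponding actuator. \hfill$\triangleleft$

We assume \textbf{A2} and \textbf{P2} throughout, and \textbf{A1} and \textbf{A3} only where stated.

\subsection{An Obstruction for Memoryless Controllers}

Consider first the laws
\begin{equation}\label{eq:static}
\boldsymbol\tau_i=\nabla\mathcal U_i(\q_i)+\boldsymbol\psi_i\big(\q_i,\dq_i,\q_j(t-T_j)\big),
\end{equation}
where the $\boldsymbol\psi_i$ are continuous and
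\begin{equation}\label{eq:staticcond}
\boldsymbol\psi_l(\x,\mathbf 0,\y)=-\boldsymbol\psi_r(\y,\mathbf 0,\x)\ne\mathbf 0\qquad\text{whenever }\x\neq\y .
\end{equation}
The equality expresses static force reflection. Given the equality, the non-vanishing is necessary for synchronization, since otherwise $(\q_l,\q_r)=(\x,\y)$ is a free equilibrium. Controllers C1 and C3 of \cite{Torres2026}, with $K_s>0$ and delayed positions, are of this form. The next proof adapts the backward-in-time reasoning of \cite{Efimov2014}.

\begin{prop}\label{prop:no}
Let $T_l,T_r\ge0$ be constant with $T_l+T_r>0$, let $\f_i=\mathbf 0$, and let \eqref{eq:staticcond} hold. If a solution of \eqref{eq:robot}, \eqref{eq:static} satisfies $\q_l=\q_r=\q_c$ from some time on, with $\q_c$ constant, then it does so for all $t\ge0$. \hfill$\triangleleft$
\end{prop}

{\bf Proof.} Let $t_i\ge0$ be the least time such that $\q_i=\q_c$ on $[t_i,\infty)$. For $t>t_i$, the dynamics give $\boldsymbol\psi_i(\q_c,\mathbf 0,\q_j(t-T_j))=\mathbf 0$, so $\q_j(t-T_j)=\q_c$. Thus $t_j\le\max\{t_i-T_j,0\}$. Using this at both sites gives $t_i\le\max\{t_i-T_l-T_r,0\}$, which forces $t_i=0$. \hfill$\square$

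\subsection{Energy-Shaping with a Virtual Anchor}

Each site has a virtual position $\bth_i\in\rea^n$, and the two sites share an anchor $\z\in\rea^n$. Springs connect these variables in the order $\q_l,\bth_l,\z,\bth_r,\q_r$. Site $i$ receives
\[
\bzeta_i(t):=\z\big(t-T_{zi}(t)\big),
\]
and the anchor receives $\bth_i(t-T_{iz}(t))$. The anchor may be computed anywhere. If it runs at the local site, then $T_{zl}=T_{lz}=0$, and $T_{zr}$, $T_{rz}$ are the usual forward and backward delays.

\textit{Assumption (\textbf{A4}):} The delays are measurable and take values in $[0,\bar T]$ for some $0<\bar T<\infty$. In addition, at least one of the following holds:
\begin{enumerate}
\item[(a)] $p>1/3$, and we set $\beta:=\min\{p/2,(3p-1)/2\}$;
\item[(b)] both maps $t\mapsto t-T_{zi}(t)$ are nondecreasing, and we set $\beta:=p/2$.
\end{enumerate}
If both hold, either value of $\beta$ may be used. \hfill$\triangleleft$

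Case (a) restricts only a design parameter. The controller at site $i$ is
\begin{equation}\label{eq:site}
\begin{aligned}
\boldsymbol\tau_i&=\bu_i+\nabla\mathcal U_i(\q_i),\qquad \bu_i:=K_{ci}\,\bphi(\bth_i-\q_i),\\
\dth_i&=-\Big\lceil \frac{1}{D_{ci}}\big(\bu_i+K_s\,\bphi(\bth_i-\bzeta_i)\big)\Big\rfloor^{1/\pF}.
\end{aligned}
\end{equation}
The anchor is driven by the force $\F:=K_s\sum_i\bphi\big(\bth_i(t-T_{iz}(t))-\z\big)$ according to
\begin{equation}\label{eq:anchor}
\begin{aligned}
D_z\dz&=\max\{\|\F\|-\mu w^\gamma,\,0\}\,\frac{\F}{\|\F\|},\\
\dot w&=-\lambda w+\|\dz\|,\qquad w(0)\ge0,\\
\dot\mu&=\eta\,w^\gamma\|\dz\|,\qquad\quad\ \ \mu(0)\ge\mu_0,
\end{aligned}
\end{equation}
with $\dz=\mathbf 0$ when $\F=\mathbf 0$. The scalar $w\ge0$ records the recent motion of the anchor, and $\mu w^\gamma$ is the friction level. The gains satisfy
\begin{equation}\label{eq:gains}
K_{ci}>K_s>0,\qquad D_{ci},D_z,\delta,\lambda,\mu_0>0,\qquad \eta\ge0,\qquad 0<\gamma<\beta .
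\end{equation}
Because the anchor has no mass, its dry friction appears as a dead zone. Hence all right-hand sides are continuous in the states and in the received signals.

Put $L_s:=2\sqrt nK_s$. Since $\bphi$ is bounded, $\|\dth_i\|$ is bounded by a constant that depends only on the design parameters and $n$, and $\|\dz\|\le L_s\delta^p/D_z$. The kinetic energy of robot $i$ has derivative $\dq_i^\top(\bu_i+\f_i)$, with $\bu_i$ bounded. No variable can therefore escape in finite time, and all solutions extend to $[0,\infty)$.

For $\bxi\in\rea^n$, define the energy of site $i$ relative to $\bxi$, and the total energy, by
\begin{equation}\label{eq:energy}
E_i(t;\bxi):=\tfrac12\dq_i^\top\M_i\dq_i+K_{ci}S(\bth_i-\q_i)+K_sS(\bth_i-\bxi),\qquad
\calH(t):=\sum_iE_i\big(t;\z(t)\big).
\end{equation}
For constant $\bxi$, Property \textbf{P2} and \eqref{eq:site} give
\begin{equation}\label{eq:Edot}
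\dot E_i=\dq_i^\top\f_i-D_{ci}\sum_k|\dot\theta_{ik}|^b+K_s\dth_i^\top\big[\bphi(\bth_i-\bxi)-\bphi(\bth_i-\bzeta_i)\big].
\end{equation}
We measure the initial data by
\[
\Omega:=\calH(0)+h^p+w(0),\qquad h:=\max_{i,\;s\in[-\bar T,0]}\max\big\{\|\z(s)-\z(0)\|,\ \|\bth_i(s)-\bth_i(0)\|\big\}.
\]
This quantity is continuous, and it is bounded on bounded sets of data. It vanishes exactly at the \emph{rest states}, where $\q_i=\bth_i=\z\equiv\q_c$ for some $\q_c\in\rea^n$, $\dq_i=\mathbf 0$ and $w=0$. Every rest state is an equilibrium in free motion.

\section{Achieving Global Finite-Time Convergence under Delays}

In this section \textbf{A4} and \eqref{eq:gains} hold, and all constants depend on the delays only through $\bar T$. We first show that the friction absorbs the energy generated by the channel. We then show that in free motion the force on the anchor is eventually $O(w^p)$. Since $\gamma<p$, this force falls below the friction level when $w$ is small.

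\subsection{Energy Balance}

Define
\[
W(t):=\sum_i\int_0^t\dq_i^\top\f_i\,ds,\qquad J(t):=\int_0^tw^\gamma\|\dz\|\,ds,\qquad
\calD(t):=\int_0^t\Big(D_z\|\dz\|^2+\tfrac12\sum_iD_{ci}\|\dth_i\|^b\Big)ds .
\]
The equation for $w$ gives, for $0\le s\le t$,
\begin{gather}
\|\z(t)-\z(s)\|\le\int_s^t\|\dz\|\le e^{\lambda(t-s)}w(t),\label{eq:w1}\\
\frac{w(t)^{1+\gamma}}{1+\gamma}+\lambda\int_0^tw^{1+\gamma}=\frac{w(0)^{1+\gamma}}{1+\gamma}+J(t).\label{eq:w2}
\end{gather}
The first relation follows by variation of constants, and the second by multiplying by $w^\gamma$ and integrating.

\begin{lem}\label{lem:energy}
Let $\alpha:=(\beta-\gamma)/(1+\gamma)$. There are $c_0,\mu^*>0$, independent of $\mu_0$, $\eta$ and the robots, such that every solution satisfies, at every $t\ge0$,
\begin{equation}\label{eq:balance}
\calH+\calD+\mu_0J+\frac\eta2J^2\le\calH(0)+c_0h^p+W+\mu^*J\min\{1,J^\alpha\}.
\end{equation}
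\hfill$\triangleleft$
\end{lem}

{\bf Proof.} \emph{Step 1: the channel terms.} By \eqref{eq:anchor}, $\dz^\top\F=D_z\|\dz\|^2+\mu w^\gamma\|\dz\|$. Since $\mu=\mu(0)+\eta J$, the integral of the last term is at least $\mu_0J+\eta J^2/2$. To obtain $\dot\calH$, sum \eqref{eq:Edot} at $\bxi=\z(t)$ and add $-K_s\sum_i\dz^\top\bphi(\bth_i-\z)$. Adding and subtracting $\dz^\top\F$ and integrating, we find
\begin{equation}\label{eq:raw}
\calH+\calD+\frac12\sum_iD_{ci}\int_0^t\|\dth_i\|^b+\mu_0J+\frac\eta2J^2\le\calH(0)+c_0h^p+W+\sum_i(P_i+Q_i).
\end{equation}
Here, with $\sigma_i(s):=\max\{s-T_{zi}(s),0\}$ and $\tilde\sigma_i(s):=\max\{s-T_{iz}(s),0\}$,
\begin{align*}
P_i&:=K_s\int_0^t\dth_i(s)^\top\big[\bphi\big(\bth_i(s)-\z(s)\big)-\bphi\big(\bth_i(s)-\z(\sigma_i(s))\big)\big]ds,\\
Q_i&:=K_s\int_0^t\dz(s)^\top\big[\bphi\big(\bth_i(\tilde\sigma_i(s))-\z(s)\big)-\bphi\big(\bth_i(s)-\z(s)\big)\big]ds .
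\end{align*}
The term $c_0h^p$ accounts for truncating the delayed times at zero. Indeed, the truncation changes the received signals only on $[0,\bar T]$, and by at most $h$. Its effect is then bounded using \eqref{eq:holder} and the a priori bounds on $\dth_i$ and $\dz$.

\emph{Step 2: estimates on windows.} Fix $t$ and $i$. For $m\in\mathbb Z$, set
\[
I_m:=[m\bar T,(m+1)\bar T]\cap[0,t],\qquad X_m:=\int_{I_m}\|\dth_i\|,\qquad Z_m:=\int_{I_m}\|\dz\| .
\]
From \eqref{eq:holder},
\begin{equation}\label{eq:PQ}
|Q_i|\le L_s\sum_mZ_m\min\{X_{m-1}+X_m,\delta\}^p,\qquad
|P_i|\le L_s\sum_mX_m\min\{Z_{m-1}+Z_m,\delta\}^p .
\end{equation}

In case (b) we use a different bound on $P_i$. Complete the graph of $\sigma_i$ over $[0,t]$ by vertical segments at its jumps and at $s=t$, so that it joins $(0,0)$ to $(t,t)$ in the $(s,r)$-plane. This curve lies in the strip $r\le s\le r+\bar T$. When it is parametrized by $s+r$, both coordinates are nondecreasing and Lipschitz. Let $\pi(r)$ be the least $s$ for which $(s,r)$ is on the curve. Outside countable sets, the curve has exactly one point with a given $s$, namely $(s,\sigma_i(s))$, and exactly one with a given $r$, namely $(\pi(r),r)$.

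The function $S(\bth_i(s)-\z(r))$ has the same increment along this curve as along the diagonal. Since $S$ is continuously differentiable and $\bth_i,\z$ are Lipschitz, the chain rule and monotone changes of variable give
\[
\int_0^t\dth_i(s)^\top\bphi\big(\bth_i(s)-\z(\sigma_i(s))\big)ds-\int_0^t\dz(r)^\top\bphi\big(\bth_i(\pi(r))-\z(r)\big)dr
=\int_0^t(\dth_i-\dz)^\top\bphi(\bth_i-\z)\,ds .
\]
Therefore $P_i=K_s\int_0^t\dz(r)^\top[\bphi(\bth_i(r)-\z(r))-\bphi(\bth_i(\pi(r))-\z(r))]\,dr$. As $r\le\pi(r)\le\min\{r+\bar T,t\}$, in case (b) we have
\begin{equation}\label{eq:Pb}
|P_i|\le L_s\sum_mZ_m\min\{X_m+X_{m+1},\delta\}^p .
\end{equation}

\emph{Step 3: Young's inequality.} Let $\epsilon:=\min_iD_{ci}/(16L_s\bar T^{\,b-1})$. There is $Y>0$ such that, for all $X,Z\ge0$,
\begin{align}
Z\min\{X,\delta\}^p&\le\epsilon X^b+YZ^{1+\beta},\label{eq:Y1}\\
X\min\{Z,\delta\}^p&\le\epsilon X^b+YZ^{1+\beta}\qquad\text{in case (a)}.\label{eq:Y2}
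\end{align}
For \eqref{eq:Y1}, use the conjugate exponents $1+\beta$ and $(1+\beta)/\beta$, and note that $p(1+\beta)/\beta\ge p+2>b$. For \eqref{eq:Y2}, use $b$ and $b/(b-1)$, and note that $pb/(b-1)=(1+3p)/2\ge1+\beta$. In both cases, the surplus power of the minimum is bounded by the same power of $\delta$.

Apply \eqref{eq:Y1} to $Q_i$. For $P_i$, apply \eqref{eq:Y2} to \eqref{eq:PQ} in case (a), and \eqref{eq:Y1} to \eqref{eq:Pb} in case (b). Convexity gives $\sum_m(X_m+X_{m+1})^b\le4\sum_mX_m^b$, and likewise for $Z_m$ with the exponent $1+\beta$. H\"older's inequality gives $\sum_mX_m^b\le\bar T^{\,b-1}\int_0^t\|\dth_i\|^b$. Hence
\begin{equation}\label{eq:PQ2}
|P_i|+|Q_i|\le\frac12D_{ci}\int_0^t\|\dth_i\|^b+8L_sY\sum_mZ_m^{1+\beta}.
\end{equation}

\emph{Step 4: absorption by the friction.} For $m\ge0$ and $s\in I_m$, \eqref{eq:w1} gives $w(s)\ge e^{-\lambda\bar T}\int_{m\bar T}^s\|\dz\|$. Raise this to the power $\gamma$, multiply by $\|\dz(s)\|$, integrate over $I_m$ and sum. The result is
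\[
\sum_mZ_m^{1+\gamma}\le\Lambda J,\qquad \Lambda:=(1+\gamma)e^{\gamma\lambda\bar T}.
\]
In particular, $Z_m^{\beta-\gamma}\le(\Lambda J)^\alpha$. Also $Z_m\le\bar Z:=L_s\delta^p\bar T/D_z$. Thus $\sum_mZ_m^{1+\beta}\le\Lambda J\min\{\bar Z^{\beta-\gamma},(\Lambda J)^\alpha\}$. Together with \eqref{eq:raw} and \eqref{eq:PQ2}, this proves \eqref{eq:balance} with
\begin{equation}\label{eq:mustar}
\mu^*:=16L_sY\Lambda\max\{\bar Z^{\beta-\gamma},\Lambda^\alpha\}.
\end{equation}
\hfill$\square$

\subsection{Finite Memory of Each Site}

The next lemma is a finite-time input-to-state estimate, of the kind studied in \cite{Hong2010} and obtained for homogeneous systems in \cite{Bernuau2013}. We prove it directly, because a site is not homogeneous and we need uniformity in the position.

\begin{lem}\label{lem:site}
Consider one site \eqref{eq:robot}, \eqref{eq:site}, driven by an arbitrary measurable signal $\bzeta_i$. For each $R>0$ there is $\Gamma>0$ with the following property. Let $\bxi\in\rea^n$, $\varrho\in(0,R]$ and $\varepsilon\in[0,R/\Gamma]$. Suppose that $E_i(t_0;\bxi)\le\varrho^{1+p}$, and that $\|\bzeta_i-\bxi\|\le\varepsilon$ and $\|\f_i\|\le\varepsilon^p$ on $[t_0,t]$. Then
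\[
E_i(s;\bxi)\le(\Gamma\varepsilon)^{1+p}\qquad\text{whenever }\ t_0+\Gamma\varrho^{1-a}\le s\le t .
\]
\hfill$\triangleleft$
\end{lem}

{\bf Proof.} We drop $i$ and $\bxi$ from the notation for the energy and the gains.

\emph{Step 1: one contraction.} We claim that some $\nu\in(0,1)$ has the following property, for all $\bxi$, $s_0$ and $\varrho\in(0,R]$. Suppose that $E(s_0)\le\varrho^{1+p}$, and that $\|\bzeta-\bxi\|\le\nu\varrho$ and $\|\f\|\le(\nu\varrho)^p$ on $[s_0,s_0+\varrho^{1-a}]$. Then
\begin{equation}\label{eq:step}
E\le(2\varrho)^{1+p}\ \text{ on this interval},\qquad E(s_0+\varrho^{1-a})\le\big((1-\nu)\varrho\big)^{1+p}.
\end{equation}

Rescale the interval to $[0,1]$, and denote the new time derivative by a prime. Put
\[
\x:=\frac{\bth-\q}{\varrho},\quad \y:=\frac{\bth-\bxi}{\varrho},\quad \bv:=\frac{\dq}{\varrho^{a}},\quad \mathbf d:=\frac{\bzeta-\bxi}{\varrho},\quad \hat E:=\frac{E}{\varrho^{1+p}},\quad \hat\delta:=\frac\delta\varrho\ge\frac\delta R .
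\]
By \eqref{eq:exp}, \eqref{eq:scale} and \textbf{P2}, we have $\hat E=\frac12\bv^\top\M\bv+K_cS_{\hat\delta}(\x)+K_sS_{\hat\delta}(\y)$ and
\begin{equation}\label{eq:rescaled}
\x'=\y'-\bv,\qquad
D_c\lceil\y'\rfloor^{\pF}=-K_c\bphi_{\hat\delta}(\x)-K_s\bphi_{\hat\delta}(\y-\mathbf d),\qquad
\M\bv'=K_c\bphi_{\hat\delta}(\x)+\mathbf e,
\end{equation}
where $\|\mathbf d\|\le\nu$ and $\|\mathbf e\|\le L_cR\|\bv\|^2+\nu^p$. From \eqref{eq:Edot}, \eqref{eq:holder} and Young's inequality,
\[
\hat E'\le-D_c\|\y'\|^b+L_s\nu^p\|\y'\|+\nu^p\|\bv\|\le-\tfrac12D_c\|\y'\|^b+c\,\nu^p(1+\hat E),
\]
where $c$ depends only on the design parameters, $n$ and $m_1$. For all small $\nu$, Gronwall's inequality gives $\hat E\le2$ on $[0,1]$. This proves the first part of \eqref{eq:step}, and it also gives
\begin{equation}\label{eq:diss}
\hat E(1)+\tfrac12D_c\int_0^1\|\y'\|^b\le1+3c\,\nu^p .
\end{equation}

Suppose that the second part fails for every small $\nu$. Then there is a sequence of rescaled solutions with $\nu\to0$ and $\hat E(1)>(1-\nu)^{1+p}$. By \eqref{eq:diss}, $\int_0^1\|\y'\|^b\to0$ along it. By \textbf{A2} and \eqref{eq:coercive}, the functions $\x,\y,\bv$ are uniformly bounded. By \eqref{eq:rescaled}, so are their derivatives. Pass to a subsequence along which they converge uniformly to $\bar\x,\bar\y,\bar\bv$, and $\hat\delta\to\bar\delta\in[\delta/R,\infty]$. Then $\bphi_{\hat\delta}\to\bphi_{\bar\delta}$ uniformly on bounded sets. It follows that $\bar\y$ is constant and
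\begin{equation}\label{eq:limit}
K_c\bphi_{\bar\delta}(\bar\x)=-K_s\bphi_{\bar\delta}(\bar\y)=:\bar\bu\qquad\text{on }[0,1].
\end{equation}
Since $K_c>K_s$, no entry of $\bphi_{\bar\delta}(\bar\x)$ is saturated. Hence \eqref{eq:limit} determines $\bar\x$, which is therefore constant. Integrating the first equation in \eqref{eq:rescaled} now gives $\bar\bv\equiv\mathbf 0$. Thus $\mathbf e\to\mathbf 0$ uniformly, and the last equation yields
\[
\bar\bu^\top\big(\bv(1)-\bv(0)\big)=\int_0^1\bar\bu^\top\M^{-1}\bar\bu+o(1)\ge\frac{\|\bar\bu\|^2}{m_2}+o(1).
\]
The left side tends to zero, so $\bar\bu=\mathbf 0$. By \eqref{eq:limit}, $\bar\x=\bar\y=\mathbf 0$. Then $\hat E(1)\to0$, a contradiction. The claim is proved.

\emph{Step 2: iteration.} Set $\Gamma:=\max\{2/\nu,\ (1-(1-\nu)^{1-a})^{-1}\}$, and suppose first that $\varepsilon>0$. Continue the solution after time $t$ with $\bzeta=\bxi$ and $\f=\mathbf 0$. Define
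\[
\varrho_m:=\max\{(1-\nu)^m\varrho,\ \varepsilon/\nu\}\le R,\qquad s_0:=t_0,\qquad s_{m+1}:=s_m+\varrho_m^{1-a}.
\]
We have $\varepsilon\le\nu\varrho_m$ and $\varrho_{m+1}\ge(1-\nu)\varrho_m$. By induction, \eqref{eq:step} gives $E(s_m)\le\varrho_m^{1+p}$ and $E\le(2\varrho_m)^{1+p}$ on $[s_m,s_{m+1}]$. These intervals cover $[t_0,\infty)$. Those with $\varrho_m>\varepsilon/\nu$ come first, and their total length is at most $\Gamma\varrho^{1-a}$. On the others, $2\varrho_m\le\Gamma\varepsilon$. The case $\varepsilon=0$ follows by letting $\varepsilon\downarrow0$. \hfill$\square$

By \eqref{eq:w1}, $w$ bounds the motion of the anchor over any past window of fixed length. Lemma~\ref{lem:site} therefore lets us bound the state of both sites by the present value of $w$.

\begin{lem}\label{lem:force}
For each $\bar H>0$ there are $\Theta,\varepsilon_1,c_3>0$, with $\Theta\to0$ as $\bar H\to0$, that have the following property. Let $t\ge t_1:=\Theta+2\bar T$ and $\ell\ge0$. Suppose that $\calH\le\bar H$ and $\|\f_i\|\le\ell^p$ on $[0,t]$, and that $w(t)+\ell\le\varepsilon_1$. Then
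\[
\calH(t)\le c_3\big(w(t)+\ell\big)^{1+p},\qquad \|\F(t)\|\le c_3\big(w(t)+\ell\big)^p .
\]
\hfill$\triangleleft$
\end{lem}

{\bf Proof.} Let $\varrho:=(2\bar H)^{1/(1+p)}$ and $R:=\max\{1,\varrho\}$. Let $\Gamma$ be the larger of the constants that Lemma~\ref{lem:site} gives for the two sites, and put $\Theta:=\Gamma\varrho^{1-a}$. For small $\bar H$ we have $R=1$, so $\Theta\to0$. Set
\[
\bxi:=\z(t),\qquad \varepsilon:=e^{\lambda t_1}\big(w(t)+\ell\big),\qquad t_0:=t-\Theta-\bar T .
\]
Choose $\varepsilon_1:=e^{-\lambda t_1}\min\{R/\Gamma,\ \bar H/(\sqrt nK_s\delta^p)\}$.

By \eqref{eq:w1}, $\|\z-\bxi\|\le\varepsilon$ on $[t-t_1,t]$. Hence $\|\bzeta_i-\bxi\|\le\varepsilon$ on $[t_0,t]$. The Lipschitz bound on $S$ gives
\[
E_i(t_0;\bxi)\le\calH(t_0)+\sqrt nK_s\delta^p\varepsilon\le\varrho^{1+p}.
\]
Lemma~\ref{lem:site} now gives $E_i(s;\bxi)\le(\Gamma\varepsilon)^{1+p}$ for $s\in[t-\bar T,t]$. Taking $s=t$ bounds $\calH(t)$. By \eqref{eq:coercive}, each entry of $\bphi(\bth_i(s)-\bxi)$ has modulus at most $((1+p)/K_s)^{p/(1+p)}(\Gamma\varepsilon)^p$. Taking $s=t-T_{iz}(t)$ bounds $\F(t)$. \hfill$\square$

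\subsection{Main Result}

\begin{prop}\label{prop:main}
Let the teleoperator \eqref{eq:robot} satisfy \textbf{A2} and \textbf{P2}, and let the delays satisfy \textbf{A4}. Apply the controller \eqref{eq:site}--\eqref{eq:anchor} with gains as in \eqref{eq:gains}, and assume that
\begin{equation}\label{eq:either}
\eta>0\qquad\text{or}\qquad\mu_0>\mu^*,
\end{equation}
where $\mu^*$ is given by \eqref{eq:mustar}. Then the following hold.
\begin{enumerate}
\item[A.] The closed loop is passive: $W(t)$ is bounded below by a constant that depends only on the initial data. Under \textbf{A1}, the signals $\q_l-\q_r$, $\dq_i$, $\bth_i-\q_i$, $\bth_i-\z$, $w$ and $\mu$ are bounded.

\item[B.] If $\f_i=\mathbf 0$, the closed loop is globally FTS with respect to $(\q_l-\q_r,\dq_l,\dq_r)$. More precisely, for each $\Delta>0$ there is $t_s(\Delta)<\infty$ such that every solution with $\Omega\le\Delta$ satisfies, for some constant $\q_c$,
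\[
\q_l(t)=\q_r(t)=\bth_l(t)=\bth_r(t)=\z(t)=\q_c\qquad\text{for all }t\ge t_s(\Delta).
\]
The time $t_s(\Delta)$ is common to all admissible delays with bound $\bar T$, and it can be chosen so that $t_s(\Delta)\to3\bar T$ as $\Delta\to0$.

\item[C.] Under \textbf{A1}, $\bu_l+\bu_r\to\mathbf 0$. Static forces are reflected exactly: if from some time on both robots are at rest under constant forces, then these forces satisfy $\f_l=-\f_r$.

\item[D.] The torques are continuous in time. If \textbf{A3} holds and $K_{ci}\delta^p<\bar\tau_{ik}-g_{ik}$ for all $i$ and $k$, then $|\tau_{ik}|<\bar\tau_{ik}$ at all times.
\end{enumerate}
\hfill$\triangleleft$
\end{prop}

{\bf Proof.} \emph{Conclusion A.} If $\eta>0$, then $\eta J^2/2-\mu^*J\ge J-(1+\mu^*)^2/(2\eta)$. If $\mu_0>\mu^*$, the term $\mu_0J$ in \eqref{eq:balance} exceeds the last term by at least $(\mu_0-\mu^*)J$. In either case there are $c_1,c_2>0$ such that
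\begin{equation}\label{eq:bound}
c_1\big(\calH+\calD+J\big)\le c_2(1+\Omega)+W\qquad\text{for all }t\ge0 .
\end{equation}
Thus $W\ge-c_2(1+\Omega)$. Under \textbf{A1}, $W\le\kappa_l+\kappa_r$, so $\calH$, $\calD$ and $J$ are bounded. By \textbf{A2} and \eqref{eq:coercive}, the velocities and the four spring elongations are bounded, and hence so is $\q_l-\q_r$. Finally, $w$ is bounded by \eqref{eq:w2}, and $\mu=\mu(0)+\eta J$.

\emph{Conclusion B: the anchor sticks.} Let $\f_i=\mathbf 0$ and $\Omega\le\Delta$. Put $\bar H:=(c_2(1+\Delta)+2)/c_1$. By \eqref{eq:bound}, $\calH+J<\bar H$ at all times. Take $\Theta,t_1,\varepsilon_1,c_3$ from Lemma~\ref{lem:force}. Since $\gamma<p$, there is $w_*>0$ such that
\begin{equation}\label{eq:wstar}
2w_*\le\varepsilon_1,\qquad c_3(2w_*)^{1+p}<\bar H,\qquad c_3(2w)^p\le\mu_0w^\gamma\ \text{ for all }w\in[0,w_*].
\end{equation}
If $t\ge t_1$ and $w(t)\le w_*$, Lemma~\ref{lem:force} with $\ell=0$ gives $\|\F(t)\|\le\mu(t)w(t)^\gamma$. At such times,
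\begin{equation}\label{eq:stick}
\dz=\mathbf 0,\qquad\dot w=-\lambda w .
\end{equation}
Define
\[
t_3:=t_1+\frac{\bar H+\Delta^{1+\gamma}}{\lambda w_*^{1+\gamma}} .
\]
By \eqref{eq:w2}, $\lambda\int_0^{t_3}w^{1+\gamma}<\bar H+\Delta^{1+\gamma}$. So $w(t_2)<w_*$ for some $t_2\in[t_1,t_3]$. By \eqref{eq:stick}, $w$ cannot return to $w_*$ afterwards. Hence $\z$ equals a constant $\q_c$ on $[t_2,\infty)$.

\emph{The robots settle.} From time $t_2+\bar T$ on, both sites receive $\bzeta_i=\q_c$. Apply Lemma~\ref{lem:site} with $\bxi=\q_c$, $\varepsilon=0$, and $\varrho,R$ as in the proof of Lemma~\ref{lem:force}. It gives $\calH=0$ from time $t_2+\bar T+\Theta$ on. We may thus take $t_s(\Delta)=t_3+\bar T+\Theta$. This also shows that the rest states are the only free equilibria.

\emph{Stability.} Let $J_0:=(\mu_0/(2\mu^*))^{1/\alpha}$. As long as $J\le J_0$, \eqref{eq:balance} gives
\begin{equation}\label{eq:local}
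\calH+\calD+\tfrac12\mu_0J\le(1+c_0)\Omega .
\end{equation}
The function $J$ is continuous and starts at zero. If $(1+c_0)\Omega<\mu_0J_0/2$, it therefore never reaches $J_0$, and \eqref{eq:local} holds for all $t$. Together with \eqref{eq:w2}, this shows that $\calH$, $\calD$, $w$ and $\mu-\mu(0)$ tend to zero with $\Omega$, uniformly in time. Moreover, for $\Omega\le1$ the anchor stops by the time $t_3$ that corresponds to $\Delta=1$, so
\[
\|\z(t)-\z(0)\|^2\le t_3\,\calD(t)/D_z .
\]
Hence each rest state is Lyapunov stable.

\emph{Settling time for small data.} Now let $\bar H>0$ be arbitrarily small, and choose $\Theta,t_1,w_*$ for this value. By the preceding paragraph, if $\Omega$ is small enough, then $\calH\le\bar H$ and $w<w_*$ at all times. We can then take $t_2=t_1$, and the robots settle by the time $3\bar T+2\Theta$. Since $\Theta\to0$ with $\bar H$, the stated limit follows.

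\emph{Conclusion C.} Under \textbf{A1}, $w$ is Lipschitz, and $w^{1+\gamma}$ is integrable by \eqref{eq:w2}. Thus $w\to0$. From \eqref{eq:site} and the definition of $\F$,
\[
\bu_l+\bu_r=-\F-\sum_iD_{ci}\lceil\dth_i\rfloor^{\pF}+K_s\sum_i\Big[\bphi\big(\bth_i(t-T_{iz})-\z\big)-\bphi(\bth_i-\bzeta_i)\Big].
\]
Since $\calD$ is bounded, $\int_{t-\bar T}^{t+1}(\|\dth_i\|+\|\dz\|)\to0$. The last sum then tends to zero by \eqref{eq:holder}. Also, $\|\F\|\le D_z\|\dz\|+\mu w^\gamma$, with $\mu$ bounded. By H\"older's inequality, it follows that $\int_t^{t+1}\|\bu_l+\bu_r\|\to0$. The $\bu_i$ are uniformly continuous, because $\dth_i$ and $\dq_i$ are bounded. Hence $\bu_l+\bu_r\to\mathbf 0$.

If both robots are eventually at rest, then \textbf{A1} holds automatically and \eqref{eq:robot} gives $\f_i=-\bu_i$. Constant forces must therefore sum to zero.

\emph{Conclusion D.} The torque $\boldsymbol\tau_i$ is a continuous function of $\q_i$ and $\bth_i$ only. Under \textbf{A3}, $|\tau_{ik}|\le K_{ci}\delta^p+g_{ik}$. \hfill$\square$

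\subsection{Small Non-Passive Forces}

An error in the gravity compensation enters \eqref{eq:robot} as a persistent force. The next result covers any such force that is small, whether or not it satisfies \textbf{A1}.

\begin{prop}\label{prop:robust}
Under the hypotheses of Proposition~\ref{prop:main}, for each $\Delta>0$ there are $f_0,c_4>0$ with the following property. If $\Omega\le\Delta$ and $\|\f_i(t)\|\le\bar f\le f_0$ for all $t$ and both $i$, then
\[
\limsup_{t\to\infty}\|\q_l-\q_r\|\le c_4\bar f^{\,1/p},\qquad \limsup_{t\to\infty}\|\dq_i\|\le c_4\bar f^{\,1/\pF}.
\]
\hfill$\triangleleft$
\end{prop}

{\bf Proof.} Take $\bar H,t_1,w_*,t_3$ as in the first part of the proof of Conclusion B, and put $\ell:=\bar f^{1/p}$. Choose $f_0$ such that $f_0^{1/p}<w_*$ and $2t_3f_0\sqrt{2\bar H/m_1}\le1$. On $[0,t_3]$ we have $W\le1$ as long as $\calH\le\bar H$, and then \eqref{eq:bound} gives $\calH+J<\bar H$. By continuity, the last inequality holds on all of $[0,t_3]$. As before, $w(t_2)<w_*$ for some $t_2\in[t_1,t_3]$.

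Let $[t_2,t_4)$ be the maximal interval on which $\calH<\bar H$ and $w<w_*$. Lemma~\ref{lem:force} applies there. Whenever $w\ge\ell$, it gives $\|\F\|\le c_3(2w)^p\le\mu w^\gamma$, so \eqref{eq:stick} holds. Consequently, on $[t_2,t_4)$,
\[
w(t)\le\max\{\ell,\ w(t_2)e^{-\lambda(t-t_2)}\},\qquad \calH(t)\le c_3\big(w(t)+\ell\big)^{1+p}\le c_3(2w_*)^{1+p}.
\]
By \eqref{eq:wstar}, these bounds stay away from $w_*$ and $\bar H$, so $t_4=\infty$. Therefore $\limsup_{t\to\infty}\calH\le c_3(2\ell)^{1+p}$.

Reduce $f_0$ so that, by \eqref{eq:coercive}, no spring is saturated at this energy. The elongations are then ultimately $O(\ell)$. By \textbf{A2}, the velocities are ultimately $O(\ell^a)$, and $a/p=1/\pF$. \hfill$\square$

\section{Additional Remarks}

{\it Remark 1}. Zero delays satisfy case (b) of \textbf{A4}. Proposition~\ref{prop:main} therefore delivers the conclusions of Propositions 1--4 of \cite{Torres2026} for all the weights allowed there, with a single controller. If the forces vanish only after some instant, Conclusion B applies from that instant. The record $w$ itself decays exponentially rather than in finite time, but it no longer affects the motion once the anchor has stopped. \hfill$\triangleleft$

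{\it Remark 2}. One tuning that works for all bounded measurable delays is $r_1=4$, $r_2=3$ and $\gamma=1/5$, with $K_{ci}>K_s$ and any positive values of the other gains, including $\eta$. Here $p=1/2$ and $\beta=1/4$. Under \textbf{A3}, the torque condition is met by reducing $\delta$. \hfill$\triangleleft$

{\it Remark 3}. The delays may jump. Sampled transmission with a hold and a bounded number of consecutive packet losses is thus covered. Case (b) can be enforced by numbering the packets and discarding those older than the newest one received. This does not increase the delay and needs no synchronized clocks. \hfill$\triangleleft$

{\it Remark 4}. For constant forces $\f_l=-\f_r$ with $|f_{lk}|<K_s\delta^p$, substitution in \eqref{eq:robot}, \eqref{eq:site} and \eqref{eq:anchor} gives equilibria with $w=0$, arbitrary $\z$, and
\[
\q_l-\q_r=\big(K_{cl}^{-1/p}+2K_s^{-1/p}+K_{cr}^{-1/p}\big)\lceil\f_l\rfloor^{1/p}.
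\]
At rest, the operator thus feels a spring with the same power law as in \cite{Torres2026}. These equilibria also show that the exponent $1/p$ in Proposition~\ref{prop:robust} is sharp for this controller. \hfill$\triangleleft$

{\it Remark 5}. The cost of the design is drag during motion. If the anchor moves at a steady speed $v$, it opposes a force $D_zv+\mu(v/\lambda)^\gamma$, and $v$ is limited by the saturation. With $\eta>0$, the gain $\mu$ never decreases. It is bounded under \textbf{A1}, but it may keep growing if the operator supplies unlimited energy. When $\bar T$ is known, the choice $\eta=0$, $\mu_0>\mu^*$ avoids this growth. We have not optimized the threshold \eqref{eq:mustar}. The settling-time bound is not explicit, because $\Gamma$ comes from a compactness argument. \hfill$\triangleleft$

\section{Conclusion}

Any positive constant round-trip delay destroys the finite-time convergence of memoryless, force-reflecting P+d teleoperation controllers. A virtual anchor with fading dry friction restores it under the unknown bounded delays of Assumption \textbf{A4}, provided that gravity is cancelled. The resulting controller is continuous, bounded and velocity-free, and the closed loop remains passive and reflects static forces exactly. Our results are analytical. An experimental evaluation, and exact finite-time synchronization with unknown gravity parameters, remain to be addressed.

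\begin{thebibliography}{99}

\bibitem{Anderson1989} R. J. Anderson and M. W. Spong, ``Bilateral control of teleoperators with time delay,'' \emph{IEEE Trans. Autom. Control}, vol. 34, no. 5, 1989.

\bibitem{Nuno2008} E. Nu\~no, R. Ortega, N. Barabanov, and L. Basa\~nez, ``A globally stable PD controller for bilateral teleoperators,'' \emph{IEEE Trans. Robot.}, vol. 24, no. 3, 2008.

\bibitem{Nuno2009} E. Nu\~no, L. Basa\~nez, R. Ortega, and M. W. Spong, ``Position tracking for non-linear teleoperators with variable time delay,'' \emph{Int. J. Robot. Res.}, vol. 28, no. 7, 2009.

\bibitem{Nuno2018} E. Nu\~no and R. Ortega, ``Achieving consensus of Euler-Lagrange agents with interconnecting delays and without velocity measurements via passivity-based control,'' \emph{IEEE Trans. Control Syst. Technol.}, vol. 26, no. 1, 2018.

\bibitem{Cruz2017} E. Cruz-Zavala, E. Nu\~no, and J. A. Moreno, ``Finite-time regulation of fully-actuated Euler-Lagrange systems without velocity measurements,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2017.

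\bibitem{Zamora2017} G. I. Zamora-G\'omez, A. Zavala-R\'io, and D. J. L\'opez-Araujo, ``Output-feedback global continuous finite-time and exponential stabilization of bounded-input mechanical systems,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2017, pp. 4958--4963.

\bibitem{Torres2026} L. F. Torres, C. I. Aldana, E. Nu\~no, and E. Cruz-Zavala, ``Finite-time teleoperation of Euler-Lagrange systems via energy-shaping,'' arXiv:2602.08845, 2026.

\bibitem{Yang2014} Y. Yang, C. Hua, H. Ding, and X. Guan, ``Finite-time coordination control for networked bilateral teleoperation,'' \emph{Robotica}, published online 2014.

\bibitem{Akbari2026} S. Akbari Haghighat, M. Ghaemifar, A. Attarzadeh, and M. Piri Sangdeh, ``Adaptive finite-time position-force control of teleoperation systems with time-varying delays using a liquid state machine uncertainty estimator,'' arXiv:2608.29544, 2026.

\bibitem{Sharifi2021} M. Sharifi, ``Robust finite-time consensus subject to unknown communication time delays based on delay-dependent criteria,'' arXiv:2101.10627, 2021.

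\bibitem{Efimov2014} D. Efimov, A. Polyakov, E. Fridman, W. Perruquetti, and J.-P. Richard, ``Comments on finite-time stability of time-delay systems,'' \emph{Automatica}, vol. 50, no. 7, pp. 1944--1947, 2014.

\bibitem{Colgate1995} J. E. Colgate, M. C. Stanley, and J. M. Brown, ``Issues in the haptic display of tool use,'' in \emph{Proc. IEEE/RSJ Int. Conf. Intelligent Robots and Systems}, 1995.

\bibitem{Adly2006} S. Adly, H. Attouch, and A. Cabot, ``Finite time stabilization of nonlinear oscillators subject to dry friction,'' in \emph{Nonsmooth Mechanics and Analysis}. Springer, 2006, pp. 289--304.

\bibitem{Adly2026} S. Adly, ``Dry-friction inertial dynamics with implicit Hessian-driven damping: Finite-time stabilization, shadowing, and proximal discretization,'' arXiv:2608.22612, 2026.

\bibitem{Ilchmann1993} A. Ilchmann, \emph{Non-Identifier-Based High-Gain Adaptive Control}. Springer, 1993.

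\bibitem{Hale1993} J. K. Hale and S. M. Verduyn Lunel, \emph{Introduction to Functional Differential Equations}. Springer, 1993.

\bibitem{Hong2010} Y. Hong, Z.-P. Jiang, and G. Feng, ``Finite-time input-to-state stability and applications to finite-time control design,'' \emph{SIAM J. Control Optim.}, vol. 48, no. 7, 2010.

\bibitem{Bernuau2013} E. Bernuau, A. Polyakov, D. Efimov, and W. Perruquetti, ``Verification of ISS, iISS and IOSS properties applying weighted homogeneity,'' \emph{Syst. Control Lett.}, vol. 62, no. 12, 2013.

\end{thebibliography}

\end{document}
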